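\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\hash}{\mathsf h}
\DeclareMathOperator{\clip}{clip}\DeclareMathOperator{\tri}{tri}
\DeclareMathOperator{\sat}{sat}\DeclareMathOperator{\sgn}{sgn}

\title{The Cost of Restarts Is Unavoidable for Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The restart-free algorithm STORM-PG is stated to find an $\epsilon$-stationary policy from
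$O(\Delta L_d\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ trajectories. Here $\Delta$ is the initial gap, and $L_d$ and $\sigma^2$ are the Lipschitz constant and the variance of the gradient estimator. This is also the rate of variance reduction without distribution shift. We prove that no policy optimization algorithm attains it under the same assumptions. In a high-noise regime the minimax number of trajectories is
$\widetilde\Theta(\sigma^2\sqrt{\Delta L_d}/\epsilon^3)$, which is quadratic in $\sigma$ and polynomially larger. It equals the cost of the large batches that STORM-PG was designed to avoid. The lower bound allows the learner to know the policy class, play arbitrary actions and reuse all data. A clipped version of STORM-PG matches it without any bound on the score or on the variance of the importance weights.
\end{abstract}

\section{Introduction}

Policy gradient methods maximize an expected return by stochastic gradient ascent. They differ from ordinary stochastic optimization through \emph{distribution shift}: every update changes the law of the data. Variance-reduced methods such as SVRPG \cite{papini} and SRVRPG \cite{xu} correct for the shift with importance weights, and they periodically restart their estimator from a large batch. Yuan, Lian, Liu and Zhou \cite{yuan} replaced the restarts by the moving average of STORM \cite{storm}. They called the result STORM-PG and left lower bounds for future work.

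Their guarantee is conveniently written in terms of
\begin{equation}\label{eq:TS}
T=\Delta L_d/\epsilon^2,\qquad S=\sigma^2/\epsilon^2 .
\end{equation}
Up to constants, $T$ is the number of steps of exact gradient ascent and $S$ is the size of one large batch. The main corollary of \cite{yuan} gives $O(T\sqrt S+S)$ trajectories, with numerical constants in its proof. The authors count $\sqrt T$ large batches for SRVRPG against one for STORM-PG, so the advertised saving is a term $S\sqrt T$. When the sampling distribution does not depend on the parameter, $O(T\sqrt S+S)$ is indeed achievable \cite{spider}, and it is optimal under mean-squared smoothness \cite{arjevani}.

However, the proof in \cite{yuan} limits the step size through a constant $C_\gamma$ that involves the importance weights, whereas the statements have $L_d$ in its place. The exponent $\epsilon^{-3}$ is unaffected, but the comparison above depends on this substitution. Could a better analysis, or another algorithm, deliver the stated bound? We show that it cannot. An algorithm can dispense with restarts, but it still has to pay for $\sqrt T$ large batches.

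Recent work addresses neighboring questions. Paczolay et al.\ \cite{paczolay} obtain the rate $\epsilon^{-3}$ without bounded weight variance. They also prove an $\Omega(\epsilon^{-3})$ bound in a black-box model that hides states and actions, and they note that it does not apply to observed trajectories. Cesani et al.\ \cite{cesani} analyze a defensive version of STORM-PG under gradient domination and prove an $\Omega(\epsilon^{-2})$ bound for global optimality. Neither work separates policy optimization from optimization without distribution shift.

Our construction is a hidden chain in the tradition of \cite{carmon,arjevani}. Xia and Yuan \cite{xia} also hide a new high-dimensional direction at every stage of a chain, in a zeroth-order lower bound. Their objectives are unbounded, while a return is bounded and has to arise from a known, smooth policy class. We keep the objective bounded by periodicity, as Hollender and Zampetakis \cite{hz} do in the plane.

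\paragraph{Our Contributions}
We prove that $\widetilde\Omega(S\sqrt T)$ trajectories are necessary when $T\le S\le T^{3/2}$, under all four assumptions of \cite{yuan} (Theorem~\ref{thm:lower}). At $S=T^{3/2}$ this is $\widetilde\Omega(T^2)$, against the stated $O(T^{7/4})$. If the output must not be much worse than the initial policy, the lower bound extends to all $S\ge T$ up to $\exp(T^{1/40})$. We then prove that a clipped STORM-PG uses $\widetilde O(T\sqrt S+S\sqrt T)$ trajectories (Theorem~\ref{thm:upper}). Both lower bounds are therefore tight up to logarithms.

\paragraph{Notational Conventions}
The symbols $C,c,O(\cdot),\Omega(\cdot)$ involve absolute constants only, and a tilde hides powers of $\log S$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Scalar functions act on vectors entrywise.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the setting, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:def} lists the assumptions. Section~\ref{sec:analysis} builds the hard instance and states the results, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:final} discusses what remains open. The lemmas are proved in the appendix.

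\begin{table}[t]
\centering
\begin{tabular}{lcc}
\hline
Result & Samples & Distribution shift\\
\hline
SPIDER \cite{spider} & $O(T\sqrt S+S)$ & N\\
STORM-PG, as stated in \cite{yuan} & $O(T\sqrt S+S)$ & Y\\
Every algorithm, $T\le S\le T^{3/2}$ (this paper) & $\widetilde\Omega(S\sqrt T)$ & Y\\
Clipped STORM-PG (this paper) & $\widetilde O(T\sqrt S+S\sqrt T)$ & Y\\
\hline
\end{tabular}
\caption{Bounds for reaching accuracy $\epsilon$, with $T$ and $S$ as in \eqref{eq:TS}.}
\end{table}

\section{Policy Gradient Preliminaries}\label{sec:pre}

Consider a Markov decision process (MDP) with horizon $H$, discount $\gamma\in(0,1)$ and reward $r$. A policy is a positive density $\pi_\xi(a\mid s)$, twice continuously differentiable in $\xi\in\RR^D$. It induces a law $p(\cdot\mid\xi)$ on trajectories $\tau$. For $1\le h\le H$ put
\[
\Psi_h(\xi)=\sum_{t<h}\log\pi_\xi(a_t\mid s_t),\qquad c_h=\gamma^{h-1}r(s_{h-1},a_{h-1}).
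\]
The return and its unbiased GPOMDP gradient estimator \cite{baxter} are
\[
L(\xi)=\sum_{h=1}^H\EE_{\tau\sim p(\cdot\mid\xi)}[c_h],\qquad
d(\tau,\xi)=\sum_{h=1}^H c_h\nabla\Psi_h(\xi).
\]
The baseline is zero, as in the analysis of \cite{yuan}.

\section{Clipped STORM-PG Algorithm}\label{sec:alg}

Let $R$ bound the rewards and let $N$ bound the Hessian of $\log\pi_\xi$. Define
\[
\bar H=\frac1{1-\gamma},\qquad \nu=\sqrt{N\bar H},\qquad G=R\bar H\nu,\qquad L_d=\frac{NR}{(1-\gamma)^2}=G\nu .
\]
Given $J\ge1$, let $h_*=\min\{H,\lceil 2J\bar H\rceil\}$. For $\tau\sim p(\cdot\mid\xi)$ and a second parameter $\xi'$, let $\bar w(\tau,\xi',\xi)$ be the projection of the importance weight $\exp(\Psi_{h_*}(\xi')-\Psi_{h_*}(\xi))$ onto
\[
[1-u,1+u],\qquad u=20J\nu\|\xi'-\xi\| .
\]
Algorithm~\ref{alg} is STORM-PG with this weight and with a projection $\Pi$ onto the ball of radius $G$. Clipped weights are familiar from PPO \cite{ppo}, and \cite{tsivr} controls the weights by limiting the step.

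\begin{algorithm}[h]
\caption{Clipped STORM-PG}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $\xi_0$, momentum $\alpha$, step size $\eta$, iteration count $n$; set $J=\frac12\log(1/\alpha)$
\STATE Average $d(\tau,\xi_0)$ over $\lceil1/\alpha\rceil$ trajectories from $p(\cdot\mid\xi_0)$ and apply $\Pi$ to get $g_0$
\FOR{$t=0$ to $n-1$}
\STATE Set $\xi_{t+1}=\xi_t+\eta g_t$ and draw one $\tau\sim p(\cdot\mid\xi_{t+1})$
\STATE $g_{t+1}=\Pi\big[d(\tau,\xi_{t+1})+(1-\alpha)\big(g_t-\bar w(\tau,\xi_t,\xi_{t+1})\,d(\tau,\xi_t)\big)\big]$
\ENDFOR
\STATE Return a uniformly random $\hat\xi$ among $\xi_0,\dots,\xi_{n-1}$
\end{algorithmic}
\end{algorithm}

\section{Definitions and Assumptions}\label{sec:def}

Throughout, $\sup L-L(\xi_0)\le\Delta$. The following four assumptions are those of \cite{yuan}. Each is required for all parameters, states and actions.

\begin{assumption}[Boundedness]\label{a1}
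$|r(s,a)|\le R$ and $\|\nabla\log\pi_\xi(a\mid s)\|\le M$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
$\|\nabla^2\log\pi_\xi(a\mid s)\|\le N$.
\end{assumption}
\begin{assumption}[Finite variance]\label{a3}
$\EE_{\tau\sim p(\cdot\mid\xi)}\|d(\tau,\xi)-\nabla L(\xi)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Finite weight variance]\label{a4}
$\mathrm{Var}_{\tau\sim p(\cdot\mid\xi)}\big(p(\tau\mid\xi')/p(\tau\mid\xi)\big)\le\phi^2$.
\end{assumption}

Under these assumptions $d(\tau,\cdot)$ is $L_d$-Lipschitz for every $\tau$. A \emph{$(\Delta,L_d,\sigma)$-problem} is an MDP, a policy class and an initial point that satisfy them with these three values and some finite $M,\phi$.

A \emph{learner} knows everything except the transition law. In each episode it chooses actions by any randomized rule based on the past, and it observes the whole trajectory. After its budget of episodes it returns any $\hat\xi\in\RR^D$. Its computation is unrestricted.

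\begin{definition}
The output is \emph{$\epsilon$-accurate} if $\EE\|\nabla L(\hat\xi)\|^2\le\epsilon^2$. It is \emph{safe} if $L(\hat\xi)\ge L(\xi_0)-\Delta/40$ with probability at least $9/10$.
\end{definition}

\section{Complexity Analysis}\label{sec:analysis}

\subsection{The Hard Instance}

The instance is a chain of about $\sqrt T$ stages. Each stage hides a vector of about $S/T$ bits, and an episode reveals about $1/T$ bits. Two shortcuts must be closed. First, partial knowledge of a gradient is normally enough to make progress. We therefore lock each stage with a \emph{hash} of its vector, and build the hash function into the policy class. Second, a bounded return has approximate minima and saddles, which also count as solutions. We place a copy of the chain at each of them.

In the lower bound, $(\log S)^{40}\le T\le S$ and $S$ exceeds an absolute constant. Terms $o(1)$ vanish as $S\to\infty$, uniformly in everything else. Set
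\begin{gather*}
\ell=\lceil\log S\rceil,\qquad k=4\ell,\qquad m=\Big\lceil\frac{S}{T\ell^8}\Big\rceil+\ell^2,\qquad D=4k+1+m,\\
Z=\sqrt T/\ell^5,\qquad K=\lfloor Z/\ell^9\rfloor,\qquad t_*=10K\ell^6,\qquad \Lambda=\pi\ell t_* .
\end{gather*}
Note that $Z=\Omega(\ell^{15})$ and that $Z,\Lambda,D,K^2\le S$.

\paragraph{Secrets and keys}
Fix $\cC\subset\{\pm m^{-1/2}\}^m$ with $|\cC|\ge e^{m/8}$ and pairwise inner products at most $1/2$. A greedy choice works, since a Hamming ball of radius $m/4$ covers at most an $e^{-m/8}$ fraction of the cube. Let $\clip$ be the projection onto $[-\ell,\ell]$, and set
\[
\delta=2\ell^3/Z,\qquad n_0=\lfloor m/(64\delta^2)\rfloor .
\]
Then $n_0\le S$ and $n_0=\Omega(S/\ell^{24})$. A \emph{probe} of $u\in\cC$ at $b\in\{\pm1\}^m$ returns a fresh random sign with mean $\delta\clip(\langle u,b\rangle)/\ell$.

\begin{lemma}\label{lem:hash}
There is a map $\hash:\cC\to\{\pm1\}^k$ with the following property. Let $u$ be uniform in $\cC$. If a randomized procedure makes at most $n_0$ adaptive probes of $u$ and then lists at most $n_1$ elements of $\{\pm1\}^k$, its list contains $\hash(u)$ with probability at most $2n_12^{-k}$.
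\end{lemma}

The unknown part of the instance is a sequence $u_1,\dots,u_K\in\cC$. We call $\kappa_j=\hash(u_j)$ the $j$th \emph{key}.

\paragraph{The chain}
Its variables are $t\in\RR$, $z=(z^0,z^1)\in\RR^k\times\RR^k$ and $y\in\RR^m$. Put $\chi_0=1$ and $\psi_0=0$. For $j\ge1$ put
\[
\chi_j(z)=\mathbf 1\{\sgn z^{j\bmod2}=\kappa_j\},\qquad \psi_j(y)=\EE\clip(\langle u_j,b\rangle),
\]
where the $b_i$ are independent signs with means $\sin y_i$, and $\sgn0=1$. Let $A(t)=\max\{\ell^5+4t,0\}$. Define two continuous profiles on $[0,10]$:
\begin{itemize}
\item $\rho(s)$ equals $1$ on $[0,2]$, $(e^{\ell(3-s)}-1)/(e^\ell-1)$ on $[2,3]$, and $0$ on $[3,10]$;
\item $\beta(s)=\max\{0,\min\{s,1,5-s\}\}$.
\end{itemize}
For $t=(10j+s)\ell^6$ with $0\le j<K$ and $s\in[0,10)$, set
\begin{align*}
W&=A(t)\big[\rho(s)\chi_j+\rho(10-s)\chi_{j+1}+(1-\rho(s)-\rho(10-s))\chi_j\chi_{j+1}\big],\\
V&=\ell^2\big[\beta(s)\chi_j\psi_{j+1}+\beta(10-s)\chi_{j+1}\psi_j\big].
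\end{align*}
For $t<0$ set $(W,V)=(A(t),0)$, and for $t\ge t_*$ set $W=V=0$. Thus $W$ is a rising ridge on which the current keys must be correct. The term $V$ gives the holder of a key a weak signal about a neighboring secret.

\paragraph{The decoder}
Fix smooth $\omega',\omega'':\RR\to[0,1]$. The first is $0$ below $1/20$ and $1$ above $1/10$. The second is $0$ below $0.9$ and $1$ above $0.95$. For $c\in\cC$ let $\omega_c(v)=\omega'(\|v\|)\,\omega''(\langle c,v\rangle/\|v\|)$, with $\omega_c(0)=0$. These functions have disjoint supports, because $\|c+c'\|\le\sqrt3<1.8$ for $c\ne c'$. Fix a smooth odd $\zeta$ with $0\le\zeta'\le2$, $\zeta'=2$ on $[-1,1]$, and $\zeta'=0$ outside $[-2,2]$. Define
\[
\cD(v,z)=\sum_{c\in\cC}\omega_c(v)\sum_{i=1}^k\big[\zeta(\hash(c)_iz^0_i)+\zeta(\hash(c)_iz^1_i)\big].
\]
Then $|\cD|$, $\|\nabla\cD\|$ and $\|\nabla^2\cD\|$ are $O(\ell)$. When $v$ points toward $c$, the decoder pushes $z$ toward the key of $c$.

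\paragraph{Periodic extension}
Write $\theta=(x,y)\in\RR^{4k+1}\times\RR^m$. Let $\tri(x_i)=\Lambda/2-\mathrm{dist}(x_i,2\Lambda\ZZ)$, so that $\tri(x_i+\Lambda)=-\tri(x_i)$. For $\lambda\in\Lambda\ZZ^{4k+1}$, at least $2k+1$ entries of $\lambda/\Lambda$ have the same parity. Let $\varsigma_\lambda=1$ if this parity is even and $\varsigma_\lambda=-1$ otherwise. Let $(t_\lambda,z_\lambda)$ be the entries of $x-\lambda$ in the first $2k+1$ such positions.

Fix a smooth $\Gamma_0:\RR\to[0,1]$ that is $1$ on $[-1/8,1/8]$ and $0$ outside $[-1/4,1/4]$, and let $\Gamma(x)=\prod_i\Gamma_0(x_i/\Lambda)$. Fix a smooth nondecreasing function $\sat\le2$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Let $q_0(s)\propto e^{-1/(1-s^2)}$ be the bump density on $[-1,1]$, and let $c_0=\int q_0(s)\cos s\,ds\in[1/2,1]$. A bar denotes convolution with $q_0$ in every coordinate. With $U(y)=c_0\ell^2\sum_i(1-\cos y_i)$, define
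\begin{align*}
f(\theta)&=\sum_i\tri(x_i)+\sum_\lambda\varsigma_\lambda\Gamma(x-\lambda)\,(W+V)(t_\lambda,z_\lambda,y),\\
Q(\theta)&=\sum_\lambda\varsigma_\lambda\Gamma(x-\lambda)\,\cD(\varsigma_\lambda\sin y\circ\cos y,z_\lambda)-\frac Z4\sat\Big(\frac{4U(y)}Z\Big),\\
F&=\bar f+Q .
\end{align*}
At most one $\lambda$ contributes at any point. All three functions are $2\Lambda$-periodic in every coordinate, and
\begin{equation}\label{eq:size}
|f|=O(k\Lambda)=O(Z/\ell),\qquad |Q|\le 2Z/3 .
\end{equation}
The function $Q$ does not depend on the secrets.

\begin{lemma}\label{lem:land}
To every $\theta\in\RR^D$ one can assign, without knowing the secrets, a list of at most six keys. This list contains $\kappa_K$ whenever $\|\nabla F(\theta)\|\le1/4$ and $U(y)\le Z/4$.
\end{lemma}

\paragraph{The MDP and the policy class}
Take $H=2$, $\gamma=1/2$, $R=\Delta$, $N=L_d/(4\Delta)$, $\xi_0=0$ and $\mu=\sqrt N/\ell^4$. There are three states: \emph{start}, \emph{win} and \emph{lose}. The last two have a single action. The reward is $R$ in \emph{win} and $0$ elsewhere. An action in \emph{start} is a pair $(a,e)\in(\RR/2\Lambda\ZZ)^D\times\{\pm1\}$. It leads to \emph{win} with probability
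\begin{equation}\label{eq:win}
\frac12+\frac14\Big(\frac{f(a)}Z+e\Big),
\end{equation}
and to \emph{lose} otherwise. Let $q$ be the density on $\RR/2\Lambda\ZZ$ proportional to $q_0+e^{-10\ell}$. The policy is
\[
\pi_\xi(a,e\mid\textit{start})=\frac{1+eQ(\mu\xi)/Z}{2}\prod_{i=1}^Dq(a_i-\mu\xi_i).
\]

\begin{lemma}\label{lem:adm}
For every choice of the secrets this is a $(\Delta,L_d,\sigma)$-problem. Moreover, writing $\mu\xi=(x,y)$:
\begin{enumerate}
\item[(a)] if $\|\nabla L(\xi)\|\le2\epsilon$, then $\|\nabla F(\mu\xi)\|\le1/4$;
\item[(b)] if $L(\xi)\ge L(0)-\Delta/40$ or if $S\le T^{3/2}$, then $U(y)\le Z/4$.
\end{enumerate}
\end{lemma}

\subsection{The Clipped Estimator}

We return to a general problem. The next lemma shows that distribution shift adds $\sigma\nu$ to the smoothness constant of the estimator, up to the factor $J$.

\begin{lemma}\label{lem:clip}
Suppose that $|r|\le R$ and that Assumptions~\ref{a2} and~\ref{a3} hold. Then $\|\nabla L\|\le G$ and $L$ is $2L_d$-smooth. If $20J\nu\|\xi'-\xi\|\le1$, $\tau\sim p(\cdot\mid\xi)$ and $\bar w=\bar w(\tau,\xi',\xi)$, then
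\begin{align}
\big(\EE\|d(\tau,\xi)-\bar w\,d(\tau,\xi')\|^2\big)^{1/2}&\le22J(L_d+\sigma\nu)\|\xi'-\xi\|,\label{eq:var}\\
\big\|\EE[\bar w\,d(\tau,\xi')]-\nabla L(\xi')\big\|&\le CJe^{-J}L_d\|\xi'-\xi\|.\label{eq:bias}
\end{align}
\end{lemma}

\subsection{Main Results}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $S$ exceed an absolute constant and let $(\log S)^{40}\le T\le S$. For every learner that uses at most $S\sqrt T/(\log S)^{40}$ episodes, there is a $(\Delta,L_d,\sigma)$-problem with three states and horizon two on which
\[
\PP\big(\|\nabla L(\hat\xi)\|\le2\epsilon\ \text{ and }\ L(\hat\xi)\ge L(\xi_0)-\Delta/40\big)\le\tfrac1{10}.
\]
If $S\le T^{3/2}$, then also $\PP(\|\nabla L(\hat\xi)\|\le2\epsilon)\le\frac1{10}$ on this problem.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that $|r|\le R$, that Assumptions~\ref{a2} and~\ref{a3} hold, and that $S,T\ge1$. With suitable parameters, Algorithm~\ref{alg} returns a safe $\epsilon$-accurate output from
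\[
O\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Delta'\sigma(L_d+\sigma\nu)}{\epsilon^3}\log(2S)\Big)
\le O\big((T\sqrt S+S\sqrt T)\log(2S)\big)
\]
trajectories, where $\Delta'=\min\{\Delta,2R\bar H\}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $S$ be large. If $T\le S\le T^{3/2}$, the minimax number of episodes for an $\epsilon$-accurate output on $(\Delta,L_d,\sigma)$-problems is
\[
\widetilde\Theta(S\sqrt T)=\widetilde\Theta\Big(\frac{\sigma^2\sqrt{\Delta L_d}}{\epsilon^3}\Big).
\]
For safe $\epsilon$-accurate outputs the same holds whenever $(\log S)^{40}\le T\le S$. In particular, no learner is $\epsilon$-accurate on all $(\Delta,L_d,\sigma)$-problems with $\widetilde O(\Delta L_d\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ episodes.
\end{corollary}

\begin{remark}
The separation needs a large action space. Suppose that the action set $\mathcal A$ is finite, and let $v=\nabla\log\pi_\xi(a\mid s)$. Assumption~\ref{a2} gives
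\[
1\ge\pi_{\xi+v/N}(a\mid s)\ge\pi_\xi(a\mid s)\,e^{\|v\|^2/(2N)} .
\]
Hence $\EE\|v\|^2\le2N\log|\mathcal A|$. The scores are martingale differences, so one may take $\sigma\le G\sqrt{2\log|\mathcal A|}$. Then $\sigma\nu\le L_d\sqrt{2\log|\mathcal A|}$, and Theorem~\ref{thm:upper} recovers the bound stated in \cite{yuan} up to a factor $O(\sqrt{\log|\mathcal A|}\,\log(2S))$.
\end{remark}

\section{Proof of Main Results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Draw $u_1,\dots,u_K$ independently and uniformly from $\cC$. Since $Kn_0=\Omega(S\sqrt T/\ell^{38})$, we may assume that the learner uses exactly $Kn_0$ episodes.

\emph{Simulating an episode.} A \emph{test of index $j$} asks whether a given key equals $\kappa_j$. Index $0$ is always regarded as passed. Given an action $(a,e)$, the indicators $\chi_j,\chi_{j+1}$ that occur in $f(a)$ are found by at most two tests, of different indices. Since $\beta(s)\beta(10-s)=0$, we can then write
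\[
f(a)=f_0+f_1\psi_i(y),\qquad |f_0|\le Z/2,\quad|f_1|\le\ell^2,
\]
with known $f_0$, $f_1$ and $i$. Moreover, $f_1\psi_i\ne0$ only if $i\ge1$ and a test of index $i-1$ or $i+1$ has just been passed.

In that case draw independent signs $b$ with means $\sin y$, probe $u_i$ at $b$ to obtain $Y$, and put $\hat f=f_0+f_1\ell Y/\delta$. Otherwise put $\hat f=f_0$. Then $|\hat f|\le Z$ and $\EE\hat f=f(a)$. Using $\hat f$ in place of $f(a)$ in \eqref{eq:win} therefore simulates the episode exactly.

\emph{A censored run.} Divide the episodes into epochs $1,\dots,K$ of length $n_0$. In the censored run, every test of index at least $j$ made in epoch $j$ is answered ``no''. Probes in epoch $j$ then concern only $u_1,\dots,u_j$.

Let $\mathcal L_j$ be the list of keys submitted to tests of index $j$ during epochs $1,\dots,j$ of this run. Add to $\mathcal L_K$ the list that Lemma~\ref{lem:land} assigns to $\mu\hat\xi$. Up to the end of epoch $j$, the censored run accesses $u_j$ only through at most $n_0$ probes. Conditioning on the other secrets and applying Lemma~\ref{lem:hash} gives
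\[
\PP(\kappa_j\in\mathcal L_j\text{ for some }j)\le 2K(Kn_0+6)2^{-k}=O(S^216^{-\ell})=o(1).
\]

\emph{Conclusion.} Couple the true and censored runs through the same randomness. Outside the event above, every censored answer is truthful. The runs then coincide, and the list assigned to $\mu\hat\xi$ omits $\kappa_K$. By averaging, there are fixed secrets for which this list contains $\kappa_K$ with probability at most $1/10$. Lemmas~\ref{lem:land} and~\ref{lem:adm} now give both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $|L|\le R\bar H$, the initial gap is at most $\Delta'$. If $\epsilon^2>\Delta'L_d$, then $\Delta'=2R\bar H$ and $\epsilon>G$, so it suffices to return $\xi_0$. Assume then that $\epsilon^2\le\Delta'L_d$. For a small absolute constant $c$, take
\[
\alpha=\frac cS,\qquad L_*=J(L_d+\sigma\nu),\qquad\eta=\frac{c\sqrt\alpha}{L_*},\qquad n=\Big\lceil\frac{4\Delta'}{\eta\epsilon^2}\Big\rceil .
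\]
Then $4\Delta'\le\eta n\epsilon^2\le5\Delta'$. Also $20J\nu\eta\|g_t\|\le20J\eta L_d\le1$, so Lemma~\ref{lem:clip} applies at every step.

Let $e_t=g_t-\nabla L(\xi_t)$ and $X=d(\tau,\xi_{t+1})-\bar w\,d(\tau,\xi_t)$. Before projection, the error at time $t+1$ is
\[
(1-\alpha)e_t+\alpha\big[d(\tau,\xi_{t+1})-\nabla L(\xi_{t+1})\big]+(1-\alpha)\big[X-\nabla L(\xi_{t+1})+\nabla L(\xi_t)\big].
\]
Its conditional mean is $(1-\alpha)(e_t+b_t)$, where $\|b_t\|\le C\sqrt\alpha L_*\eta\|g_t\|$ by \eqref{eq:bias}. Its conditional variance is at most $2\alpha^2\sigma^2+CL_*^2\eta^2\|g_t\|^2$ by \eqref{eq:var}. Projection does not increase the error, because $\|\nabla L\|\le G$. Using $(1-\alpha)^2\|e+b\|^2\le(1-\alpha)\|e\|^2+\|b\|^2/\alpha$, we obtain
\[
\EE\|e_{t+1}\|^2\le(1-\alpha)\EE\|e_t\|^2+2\alpha^2\sigma^2+Cc^2\alpha\,\EE\|g_t\|^2 .
\]
Let $\Sigma_e$, $\Sigma_g$ and $\Sigma_L$ be the sums over $t<n$ of $\eta\EE\|e_t\|^2$, $\eta\EE\|g_t\|^2$ and $\eta\EE\|\nabla L(\xi_t)\|^2$. Since $\EE\|e_0\|^2\le\alpha\sigma^2$, unrolling the recursion gives
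\begin{equation}\label{eq:err}
\Sigma_e\le3\eta n\alpha\sigma^2+Cc^2\Sigma_g\le15c\Delta'+Cc^2\Sigma_g .
\end{equation}
As in \cite{yuan}, smoothness and $\eta\le1/(4L_d)$ give
\begin{equation}\label{eq:ascent}
L(\xi_{t+1})\ge L(\xi_t)+\frac\eta2\|\nabla L(\xi_t)\|^2+\frac\eta4\|g_t\|^2-\frac\eta2\|e_t\|^2 .
\end{equation}
Summing yields $\Sigma_L+\Sigma_g/2\le2\Delta'+\Sigma_e$. Together with \eqref{eq:err}, this gives $\Sigma_e\le20c\Delta'$ and $\Sigma_L\le4\Delta'$ for small $c$. Hence $\EE\|\nabla L(\hat\xi)\|^2=\Sigma_L/(\eta n)\le\epsilon^2$.

By \eqref{eq:ascent}, $L(\xi_0)-L(\hat\xi)\le\frac\eta2\sum_{t<n}\|e_t\|^2$. Markov's inequality shows that this exceeds $\Delta/40$ with probability at most $400c\le1/10$.

The number of trajectories is $\lceil1/\alpha\rceil+n$, which gives the first bound. The second follows from $(\Delta'\nu)^2\le2\Delta R\bar H\nu^2=2\Delta L_d$.
\end{proof}

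\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
An $\epsilon$-accurate output has $\|\nabla L(\hat\xi)\|\le2\epsilon$ with probability at least $3/4$. If it is also safe, the joint event in Theorem~\ref{thm:lower} has probability at least $3/4-1/10$. This proves the lower bounds, since $S\le T^{3/2}$ implies $(\log S)^{40}\le T$ for large $S$. Theorem~\ref{thm:upper} matches them because $T\sqrt S\le S\sqrt T$. For the last assertion take $S=T^{3/2}\to\infty$.
\end{proof}

\section{Final Remarks}\label{sec:final}

With $\Delta$, $L_d$ and $\sigma$ held equal, policy optimization is polynomially harder than stochastic optimization without distribution shift. Recursive momentum gives a single-loop algorithm, but in the worst case it cannot save the $\sqrt T$ large batches.

The result has limits. It concerns the joint dependence on noise and accuracy, and does not contradict the version of the STORM-PG bound that retains $C_\gamma$. In our instances $M$ and $\phi$ grow with $S$, and our bound on $\phi$ is exponential in the dimension. Neither constant appears in the bound we refute or in the matching upper bound. The policy class is built for the purpose, and we claim no lower bound for Gaussian policies. The power of the logarithm has not been optimized. Finally, we have not determined the minimax rate for $S<T$, or for $S>T^{3/2}$ when stationary points of low return are accepted.

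\appendix
\section{Proof of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:hash}}

\begin{proof}
For a transcript $(b_1,Y_1,\dots,b_{n_0},Y_{n_0})$ define
\[
P_u=\prod_{i=1}^{n_0}\big(1+Y_i\,\delta\clip(\langle u,b_i\rangle)/\ell\big),\qquad P'_u=\min\{P_u,e^{m/32}\}.
\]
Choose the values of $\hash$ independently and uniformly. For a fixed transcript and a fixed key $\kappa$, consider the inequality
\begin{equation}\label{eq:hash}
\frac1{|\cC|}\sum_uP'_u\mathbf 1\{\hash(u)=\kappa\}\le\frac{2^{-k}}{|\cC|}\sum_uP'_u+e^{-m/64}.
\end{equation}
The squared ranges of the summands on the left add up to at most $e^{m/16}/|\cC|\le e^{-m/16}$. By Hoeffding's inequality, \eqref{eq:hash} fails with probability at most $\exp(-2e^{m/32})$. There are $2^{(m+1)n_0+k}=\exp(O(e^{2\ell}))$ pairs of a transcript and a key, and $m\ge\ell^2$. So some $\hash$ satisfies \eqref{eq:hash} for all pairs. Fix it.

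We may assume that the procedure is deterministic and makes exactly $n_0$ probes. Let $\EE_0$ denote expectation when the answers are fair signs. Then $P_u$ is the likelihood ratio of the transcript under $u$. Successive conditioning gives
\[
\EE_0P_u=1,\qquad\EE_0P_u^2\le(1+\delta^2)^{n_0}\le e^{m/64}.
\]
Hence $\EE_0(P_u-P'_u)\le e^{-m/32}\EE_0P_u^2\le e^{-m/64}$. Summing \eqref{eq:hash} over the list $\mathcal L$, we bound the success probability by
\[
\EE_0\frac1{|\cC|}\sum_uP_u\mathbf 1\{\hash(u)\in\mathcal L\}\le n_1(2^{-k}+e^{-m/64})+e^{-m/64}\le2n_12^{-k}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:land}}

\begin{proof}
\emph{Two facts about smoothing.} Let $\Phi$ be the distribution function of $q_0$. For $j\ge1$,
\[
\bar\chi_j(z)=\prod_{i=1}^k\Phi(\kappa_{j,i}z_i^{j\bmod2}).
\]
Since $q_0$ is log-concave, so is $\Phi$. Thus $\Phi'/\Phi\ge2q_0(0)\ge1$ on $(-1,0]$, and by symmetry $\Phi'\ge\Phi(1-\Phi)$ everywhere. Any product $g$ of factors $\Phi_i=\Phi(\pm z_i)$ in distinct coordinates therefore satisfies
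\begin{equation}\label{eq:wall}
\|\nabla g\|_1\ge g\sum_i(1-\Phi_i)\ge g(1-g).
\end{equation}

Next, $\bar\psi_j(y)=\EE\clip(\langle u_j,b\rangle)$, where the independent signs $b_i$ now have means $c_0\sin y_i$. The derivative with respect to the $i$th mean is $\frac12\EE[\clip(X+u_{j,i})-\clip(X-u_{j,i})]$, with $X=\sum_{i'\ne i}u_{j,i'}b_{i'}$. This equals $\vartheta_iu_{j,i}$ for some $\vartheta_i$ between $\PP(|X|\le\ell-1)$ and $1$. Since $\EE X^2\le1+\|\sin y\|^2$,
\begin{equation}\label{eq:psi}
\nabla\bar\psi_j(y)=c_0\,\vartheta\circ u_j\circ\cos y,\qquad \vartheta_i\in[0,1],\qquad 1-\vartheta_i\le\frac{1+\|\sin y\|^2}{(\ell-1)^2}.
\end{equation}

\emph{The list.} Given $\theta=(x,y)$, round each entry of $x$ to a nearest multiple of $\Lambda$ to get $\lambda$, and write $(t,z,\varsigma)=(t_\lambda,z_\lambda,\varsigma_\lambda)$. List the keys $\kappa$ with $\prod_i\Phi(\kappa_iz_i^{K\bmod2})\ge1/6$. These products sum to one over all keys, so at most six are listed. Assume from now on that $\|\nabla F(\theta)\|\le1/4$ and $U(y)\le Z/4$. We must show that $\bar\chi_K(z)\ge1/6$.

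\emph{Step 1: $x$ is close to $\lambda$.} Suppose that $|x_i-\lambda_i|\ge\Lambda/10$ for some $i$. On the cube of radius $2$ around $\theta$, the slope $\tri'(x_i)$ is a constant $\pm1$. On this cube $W$, $V$ and $\cD$ do not depend on $x_i$, and no other lattice point contributes. These three functions are $O(t_*)$, while $|\partial_i\Gamma|=O(1/\Lambda)$. Thus $|\partial_iF|\ge1-O(1/\ell)$, a contradiction.

So $\Gamma=1$ on the cube. With $v=\varsigma\sin y\circ\cos y$, the gradient of $\varsigma F$ in $(t,z,y)$ is then that of
\begin{equation}\label{eq:local}
\overline{\tri}(t)+\sum_i\overline{\tri}(z_i)+\bar W+\bar V+\cD(v,z)-\varsigma U(y).
\end{equation}
Here the sum runs over all $2k$ entries of $z$, and $\overline{\tri}{}'=1-2\Phi$ at these arguments. The function $V$ is bounded by $\ell^3$ and is $O(\ell^{-3})$-Lipschitz in $t$. Hence $\partial_{z_i}\bar V=O(\ell^3)$ and $\partial_t\bar V=o(1)$. Since $\nabla F$ is small,
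\begin{equation}\label{eq:stat}
\|\nabla_z\bar W\|_1=O(\ell^4),\qquad|1-2\Phi(t)+\partial_t\bar W|\le1/3 .
\end{equation}

\emph{Step 2: the two ends.} If $t\le1$, then $\bar W=\bar A(t)$. We have $\bar A'\ge0$ everywhere and $\bar A'=4$ on $[-1,1]$. So $1-2\Phi(t)+\bar A'(t)\ge1$, which contradicts \eqref{eq:stat}. Therefore $t>1$ and
\begin{equation}\label{eq:dt}
2/3\le\partial_t\bar W\le4/3 .
\end{equation}
On $[t_*-3,\infty)$ we have $W=A(t)\mathbf 1\{t<t_*\}\chi_K$, whose only jump in $t$ is downward. If $t\ge t_*-1$, this gives $\partial_t\bar W\le4\bar\chi_K$, and so $\bar\chi_K\ge1/6$ as required. It remains to exclude $1<t<t_*-1$. There $\bar A=A\ge\ell^5$. Write $t=(10j+s)\ell^6$.

\emph{Step 3: away from the ramps.} Suppose that $s\notin[\frac32,\frac72]\cup[\frac{13}2,\frac{17}2]$. Locally $\bar W=A(t)g(z)$, where $g$ is one of $\bar\chi_j$, $\bar\chi_j\bar\chi_{j+1}$ and $\bar\chi_{j+1}$. By \eqref{eq:dt}, $g\in[1/6,1/3]$. Then \eqref{eq:wall} gives $\|\nabla_z\bar W\|_1\ge\ell^5/9$, which contradicts \eqref{eq:stat}.

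\emph{Step 4: on a ramp.} Let $(j_1,j_2)=(j,j+1)$ if $s\in[\frac32,\frac72]$, and $(j_1,j_2)=(j+1,j)$ if $s\in[\frac{13}2,\frac{17}2]$. Let $A_\rho(t)$ be the smoothing of $A(t)\rho(s)$ in the first case and of $A(t)\rho(10-s)$ in the second. Write $g=\bar\chi_{j_1}$. Locally,
\[
\bar W=g\,[A_\rho+(A-A_\rho)\bar\chi_{j_2}],\qquad\bar V=\ell^2g\,\bar\psi_{j_2},
\]
and $g$ and $\bar\chi_{j_2}$ depend on different blocks of $z$. We have $|\rho'|\le\ell(\rho+1/(e^\ell-1))$ almost everywhere, and $A\le e^\ell-1$ on $[0,t_*]$. Consequently
\[
0\le A_\rho\le A,\qquad A_\rho'\le4+(A_\rho+1)/\ell^5 .
\]

Suppose first that $g\le1/8$. Applying \eqref{eq:wall} and \eqref{eq:stat} to the block of $g$ gives $gA_\rho=O(\ell^4)$. Hence
\[
\partial_t\bar W=g\,[A_\rho'(1-\bar\chi_{j_2})+4\bar\chi_{j_2}]\le4g+g(A_\rho+1)/\ell^5\le1/2+o(1),
\]
which contradicts \eqref{eq:dt}.

Suppose now that $g>1/8$. We claim that $\bar\chi_{j_2}=1$. This is trivial for $j_2=0$, so let $j_2\ge1$ and $u=u_{j_2}$. The $y$-gradient of $\cD(v,z)$ is $O(\ell)$. Dividing the $y$-gradient of \eqref{eq:local} by $c_0\ell^2$ and using \eqref{eq:psi} gives
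\[
\|\varsigma\sin y-g\,\vartheta\circ u\circ\cos y\|=O(1/\ell).
\]
In particular $\|\sin y\|\le2$. It follows that $\max_i(1-\vartheta_i)=O(\ell^{-2})$ and $\|u\circ\sin^2y\|\le2/\sqrt m\le2/\ell$. Multiplying entrywise by $\cos y$, we get $\|v-gu\|=O(1/\ell)$. Thus $\omega_u(v)=1$, and all other $\omega_c(v)$ vanish.

Take an entry $z_i$ of the block $z^{j_2\bmod2}$, and let $\kappa_i=\hash(u)_i$. The function $\bar V$ does not depend on $z_i$, and $\bar W$ is nondecreasing in $\kappa_iz_i$. So the derivative of \eqref{eq:local} with respect to $\kappa_iz_i$ is at least
\[
1-2\Phi(\kappa_iz_i)+\zeta'(\kappa_iz_i).
\]
This is at least $1$ whenever $\kappa_iz_i\le1$. Hence $\kappa_iz_i>1$ for every $i$, which proves the claim.

Now $\partial_t\bar W=4g$, and the gradient of $\bar W$ in the block of $g$ is $A\nabla g$. The argument of Step~3 gives a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adm}}

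\begin{proof}
\emph{The assumptions.} We have $NR/(1-\gamma)^2=L_d$ and $0\le L\le\Delta/2$. For $|s|<1$ put $X=1/(1-s^2)$. Then $|q_0'|\le CX^2q_0$, $|q_0''|\le CX^4q_0$, and
\[
\frac{q_0}{q_0+e^{-10\ell}}\le\min\{1,Ce^{10\ell-X}\}.
\]
Therefore $(\log q)'=O(\ell^2)$ and $(\log q)''=O(\ell^4)$.

Next, $\|\nabla U\|^2\le2\ell^2U$ and $\|\nabla^2U\|\le\ell^2$, and the last term of $Q$ is constant where $U\ge Z/2$. Together with the bounds on $\cD$, this gives $\|\nabla Q\|=O(\ell\sqrt Z)$ and $\|\nabla^2Q\|=O(\ell^2)$. By \eqref{eq:size}, the gradient and Hessian of $\log(1\pm Q/Z)$ are $o(1)$. Hence
\[
\|\nabla^2\log\pi_\xi\|=O(\mu^2\ell^4)\le N,\qquad\|\nabla\log\pi_\xi\|=O(\mu\ell^2\sqrt D).
\]
Since $R\mu=\epsilon\sqrt T/(2\ell^4)$ and $D=O(\ell^2S/T)$, every trajectory satisfies
\[
\|d(\tau,\xi)\|^2=O(R^2\mu^2\ell^4D)=O(\sigma^2/\ell^2)\le\sigma^2 .
\]
The policy density is bounded above and bounded away from zero, uniformly in $\xi$. So Assumption~\ref{a4} holds as well.

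\emph{The return.} By \eqref{eq:win},
\[
L(\xi)=\frac\Delta4+\frac{\Delta}{8Z}\widetilde F(\mu\xi),\qquad\widetilde F=f*q^{\otimes D}+Q .
\]
On the circle, $\|q-q_0\|_{L^1}+\|q'-q_0'\|_{L^1}=O(\Lambda e^{-10\ell})$. Replacing one factor of the product kernel at a time gives
\[
|\widetilde F-F|+\|\nabla\widetilde F-\nabla F\|=O(ZD^{3/2}\Lambda e^{-10\ell})=o(1).
\]
Claim (a) follows, because $\|\nabla L(\xi)\|=(\ell\epsilon/16)\|\nabla\widetilde F(\mu\xi)\|$.

For (b), suppose that $U(y)>Z/4$. Then \eqref{eq:size} and $\cD=O(\ell)$ give $F(\mu\xi)-F(0)\le-Z/4+o(Z)$. Hence $L(\xi)-L(0)\le-\Delta/32+o(\Delta)<-\Delta/40$. Finally, if $S\le T^{3/2}$, then $U\le2\ell^2m=O(Z/\ell)$ everywhere.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clip}}

\begin{proof}
Expectations and $L^p$ norms are under $p(\cdot\mid\xi)$. Importance weights have mean one, and Assumption~\ref{a2} gives
\[
|\Psi_h(\xi+v)-\Psi_h(\xi)-\langle v,\nabla\Psi_h(\xi)\rangle|\le hN\|v\|^2/2 .
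\]
Therefore
\begin{equation}\label{eq:subg}
\EE e^{\langle v,\nabla\Psi_h(\xi)\rangle}\le e^{hN\|v\|^2/2},\qquad\EE\langle v,\nabla\Psi_h(\xi)\rangle^2\le hN\|v\|^2 .
\end{equation}
These bounds also justify differentiation under the expectation. Put $L_h=\EE c_h$ and $d_h(\xi)=c_h\nabla\Psi_h(\xi)$. Then $\nabla L_h=\EE d_h$ and $\nabla^2L_h=\EE[c_h(\nabla\Psi_h\nabla\Psi_h^\top+\nabla^2\Psi_h)]$, so
\[
\|\nabla L_h\|\le R\gamma^{h-1}\sqrt{hN},\qquad\|\nabla^2L_h\|\le2R\gamma^{h-1}hN .
\]
The first two claims follow from $\sum_h\gamma^{h-1}\sqrt h\le\bar H^{3/2}$ and $\sum_h\gamma^{h-1}h\le\bar H^2$.

Let $\varrho=\|\xi'-\xi\|>0$ and $u=20J\nu\varrho\le1$. Write
\[
d(\tau,\xi)-\bar w\,d(\tau,\xi')=(1-\bar w)d(\tau,\xi)+\bar w\,[d(\tau,\xi)-d(\tau,\xi')].
\]
Its $L^2$ norm is at most $u(\sigma+G)+2L_d\varrho$. This gives \eqref{eq:var}, as $G\nu=L_d$.

For \eqref{eq:bias}, fix a unit vector $v$. By \eqref{eq:subg},
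\[
\|\langle v,d_h(\xi')\rangle\|_{L^2}\le m_h:=R\gamma^{h-1}(\sqrt{hN}+hN\varrho),\qquad\sum_hm_h\le G+L_d\varrho\le2G .
\]

\emph{Terms with $h\le h_*$.} Let $w$ be the unclipped weight, so that $\EE[w\,d_h(\xi')]=\nabla L_h(\xi')$. Put $\kappa^2=h_*N\varrho^2\le3u^2/(400J)$. Then $\log w$ is within $\kappa^2/2\le u/4$ of a centered sub-Gaussian variable $Y$ with variance proxy $\kappa^2$. Hence $\|w-1\|_{L^4}\le C\kappa$, and
\[
\PP(w\ne\bar w)\le\PP(|Y|>u/4)\le2e^{-u^2/(32\kappa^2)}\le2e^{-4J}.
\]
H\"older's inequality gives $\|w-\bar w\|_{L^2}\le C\kappa e^{-J}$. These terms therefore contribute at most $C\kappa e^{-J}G\le CJe^{-J}L_d\varrho$ to the bias in direction $v$.

\emph{Terms with $h>h_*$.} Here
\[
\EE[\bar w\,d_h(\xi')]-\nabla L_h(\xi')=\EE[(\bar w-1)d_h(\xi')]+\EE[d_h(\xi')-d_h(\xi)]+\nabla L_h(\xi)-\nabla L_h(\xi').
\]
The component along $v$ is at most $um_h+3R\gamma^{h-1}hN\varrho$ in absolute value. Such terms have $h-1\ge2J\bar H$, so $\gamma^{h-1}\le e^{-J}(\sqrt\gamma)^{h-1}$. Since $1/(1-\sqrt\gamma)\le2\bar H$, their sum is at most $Ce^{-J}(uG+L_d\varrho)\le CJe^{-J}L_d\varrho$. Taking the supremum over $v$ proves \eqref{eq:bias}.
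\end{proof}

\end{document}
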